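# Allocating online advertisement space with several unreliable estimates

Claude

*Autonomous unpublished manuscript*

## Abstract

Mahdian, Nazerzadeh and Saberi showed how to allocate search queries to advertisers with small bids so as to compete both with the offline optimum and with one untrusted oracle. We extend their guarantee to any number $k$ of oracles and to a stronger benchmark. The benchmark is the best feasible allocation assembled in hindsight, where revenue recommended by oracle $j$ has weight $\gamma_j$ and other revenue has weight $\gamma_0$.

For small bids and oracles that may be fractional, we characterize exactly the weights for which this benchmark can be matched online. A deterministic algorithm attains all of them, and randomization attains no others. For equally trusted oracles we give an achievable curve in closed form. It ends at weight $1-(1-1/k)^k$, which is optimal for this benchmark. For one oracle it is the curve of Lindermayr, Megow and Paul, and we prove that this whole curve is optimal for the stronger benchmark.

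## 1 Introduction

A search engine must assign each query to a budget-constrained advertiser before it sees the rest of the day's traffic. For small bids, the best worst-case competitive ratio is $1-1/e$ [13]. Mahdian, Nazerzadeh and Saberi [12] added an oracle that recommends an advertiser for each query. Their algorithm earns a fraction $\gamma_w$ of the optimum and a fraction $\gamma_a$ of the oracle's revenue. The best published tradeoff we know of is that of Lindermayr, Megow and Paul [11]:
$$\gamma_a=1+\gamma_w+\ln(1-\gamma_w).\tag{1}$$

These guarantees concern one oracle, judged on the whole input. A search engine may have several forecasts, each accurate on different keywords or at different hours. We therefore compete with every feasible *mixture* of $k$ oracles. A mixture uses any part of each oracle's allocation and completes it arbitrarily. The algorithm must earn $\gamma_j$ for each unit of revenue taken from oracle $j$, plus $\gamma_0$ for each remaining unit. This implies ratio $\gamma_0$ against the optimum and ratio $\gamma_j$ against oracle $j$.

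Our main result, Theorem 3, gives a necessary and sufficient condition for $(\gamma_0,\dots,\gamma_k)$ to be achievable when bids are small and oracles may be fractional. The condition is a factor-revealing program for a single advertiser.

Theorem 5 gives explicit ratios when $\gamma_0=\gamma_w$ and $\gamma_1=\dots=\gamma_k=\gamma_a$. For each $w\in(1/e,1]$ one can achieve
$$\gamma_a=1-w(1-p)^k,\qquad \gamma_w=\gamma_a-wp,\qquad\text{where } p=\frac{1+\ln w}{k-1+w}.\tag{2}$$
For every $k$, this gives $\gamma_a>1-1/e$ with $\gamma_w$ arbitrarily close to $1-1/e$. Against mixtures, the value of $\gamma_a$ in (2) is optimal if $k=1$ or $w=1$. It is optimal for all $k$ and $w$ if the oracles may overbook queries (Theorem 6).

For $k=1$, curve (2) is curve (1), and our contribution there is the matching impossibility result. All our optimality claims concern mixtures. We do not determine the best tradeoff for the weaker requirement of competing with the optimum and with each oracle separately.

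**Related work.** Spaeh and Ene [14] extended the approach of [12] to display ads. Choo, Jin and Shin [3] improved its tradeoff and allowed fractional advice, and [11] improved it further. Jin and Ma [8] found the exact tradeoff for two stages of arrivals. All of these use one oracle. In the matching analysis of [11], one dual solution certifies both ratios, so we regard the one-oracle mixture guarantee as implicit there.

Competing with a step-by-step combination of predictions was proposed for covering problems by Anand, Ge, Kumar and Panigrahi [1]. The ratio $1-(1-1/k)^k$ is familiar from allocation with $k$ equal bidders per query [2] and from allocation in $k$ stages [6].

We borrow several ideas. Splitting revenue into prices and surpluses is the primal-dual method [2]. Buying just enough to keep up with a target is the threat-based or CR-Pursuit principle [4, 9], which [10] applies to several inventories. Tracking an advertiser's best unit of offers comes from allocation with free disposal [5]. Our hard instances use the random elimination of advertisers from [7, 13].

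## 2 The query allocation problem

Advertiser $i$ has budget $B_i$. Queries arrive online, and query $q$ reveals bids $b_{iq}\ge0$. Bids are *$\epsilon$-small* if $b_{iq}\le\epsilon B_i$ for all $i,q$, where $0<\epsilon\le1$. An *allocation* is a vector $y\ge0$ with
$$\sum_i y_{iq}\le1\quad\forall q,\qquad\qquad \sum_q b_{iq}y_{iq}\le B_i\quad\forall i.\tag{3}$$
Its value is $\mathrm{val}(y)=\sum_{i,q}b_{iq}y_{iq}$, and OPT is the largest value. We write ALG for the algorithm's revenue and $x^+=\max(x,0)$.

**Several unreliable estimates.** Oracle $j\in\{1,\dots,k\}$ produces an allocation $a^j$, whose entries for $q$ are revealed together with $q$. The oracle is *integral* if its entries are 0 or 1. An oracle as in [12] is integral once we discard the recommendations that its own allocation cannot afford.

A *mixture* is a tuple $(y^0,\dots,y^k)$ of nonnegative vectors whose sum is an allocation and which satisfy $y^j\le a^j$ for $j\ge1$. For $\gamma\in[0,1]^{k+1}$, let
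$$\mathrm{MIX}_\gamma=\max_{\text{mixtures}}\ \sum_{j=0}^k\gamma_j\,\mathrm{val}(y^j).$$
Thus $\mathrm{MIX}_\gamma\ge\gamma_0\,\mathrm{OPT}$ and $\mathrm{MIX}_\gamma\ge\gamma_j\,\mathrm{val}(a^j)$.

We call $\gamma$ *achievable* if for every $\eta>0$ there are an $\epsilon>0$ and an online algorithm with $\mathbb E[\mathrm{ALG}]\ge(1-\eta)\mathrm{MIX}_\gamma$ on all inputs with $\epsilon$-small bids. The algorithm may be randomized, and it assigns each query to at most one advertiser.

**Example.** Suppose that every pair used by an optimal allocation is recommended by at least one of $k$ integral oracles, each of weight $\gamma_a$. Then $\mathrm{MIX}_\gamma\ge\gamma_a\mathrm{OPT}$, although each oracle may earn only $\mathrm{OPT}/k$.

**Example.** One could pick an oracle at random and apply (1). Against the best single oracle, this guarantees $\gamma_w+(1+\ln(1-\gamma_w))/k$, where $\gamma_w\le1-1/e$. That is below $0.654$ for $k=2$ and at most $1-1/e$ for $k\ge3$. Curve (2) reaches $3/4$ for $k=2$ and $19/27$ for $k=3$.

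## 3 The Algorithm

We first allocate queries fractionally. The algorithm is parameterized by $\gamma$ and by a point $s$ of the simplex
$$\Delta=\Big\{(s_0,\dots,s_k)\ge0:\ \sum_j s_j=1\Big\}.$$

Each query receives a price $\beta$. An advertiser with bid $b$ has *margin* $\pi=1-\beta/b$, its surplus per unit of budget spent. A share $s_j$ of the price is rebated to the advertisers recommended by oracle $j$. Prices and rebates serve only for bookkeeping. Each advertiser buys just enough for its surplus and rebates to cover the best bundle it has been offered.

Formally, an *offer* is a tuple $o=(\pi_o,m_{o1},\dots,m_{ok})$ with margin $\pi_o\le1$ and masses $m_{oj}\ge0$. The mass $m_{oj}$ is the fraction of the budget that oracle $j$ recommends spending. Put $m_{o0}=1$, and define the gains and the rebate by
$$r_j(\pi)=\gamma_j-s_0(1-\pi),\qquad g(o)=(1-\pi_o)\sum_{j=1}^ks_jm_{oj}.$$
For a finite list $H$ of offers, a *bundle* is a vector $z$ with $0\le z_{oj}\le m_{oj}$ and $\sum_{o\in H}\sum_{j=0}^kz_{oj}\le1$. Let
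$$K(H)=\max_{\text{bundles }z}\ \sum_{o\in H}\sum_{j=0}^k r_j(\pi_o)\,z_{oj}.$$

The *shortfall* caused by a new offer $o$ is
$$N(H,o)=K(H+o)-K(H)-g(o).$$
The fraction of its budget that the advertiser spends in response is
$$e(H,o)=\begin{cases}N(H,o)^+/\pi_o&\text{if }\pi_o>0,\\0&\text{if }\pi_o<0.\end{cases}$$
If $\pi_o=0$, then $e(H,o)$ may be any number between $0$ and the upper limit of the first expression as $\pi_o\downarrow0$, with the masses fixed.

> **Algorithm.** Each advertiser $i$ starts with an empty list $H_i$. For each query $q$, consider the advertisers with $b_{iq}>0$.
>
> - At a trial price $\beta\ge0$, let $o_i$ be the offer with margin $1-\beta/b_{iq}$ and masses $b_{iq}a^j_{iq}/B_i$. The demand of $i$ is $x_{iq}=(B_i/b_{iq})\,e(H_i,o_i)$.
> - Choose a price $\beta_q$ and demands with $\sum_ix_{iq}\le1$, and with equality if $\beta_q>0$.
> - Give the fraction $x_{iq}$ to $i$, and append $o_i$ to $H_i$.

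*Figure 1: The fractional algorithm.*

## 4 Competitive ratios for arbitrary levels of trust

Call a list $H$ *admissible* if its margins are positive and $\sum_{o\in H}m_{oj}\le1$ for every $j\ge1$. Let $H_{\le u}$ consist of its offers with margin at most $u$. The factor-revealing program is
$$\Lambda(\gamma,s)=\sup_{H\text{ admissible}}\left[\int_0^\infty K(H_{\le u})\frac{du}{u^2}-\sum_{o\in H}\frac{g(o)}{\pi_o}\right].\tag{4}$$
Its value may be infinite. The first lemma shows that it bounds an advertiser's spending.

**Lemma 1** *Let $o_1,\dots,o_n$ be offers with $\sum_tm_{o_tj}\le1$ for every $j\ge1$, and let $H^t=(o_1,\dots,o_t)$. Then $\sum_te(H^{t-1},o_t)\le\Lambda(\gamma,s)$.*

**Proof:** The best bundle takes the largest positive gains first, so
$$K(H)=\int_0^\infty\min\Big\{1,\sum_{(o,j):\,r_j(\pi_o)>h}m_{oj}\Big\}\,dh.\tag{5}$$
Hence $K$ is a submodular function of the set of offers, with $K(\emptyset)=0$.

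Suppose first that no margin is zero. The offers with positive margin and positive shortfall form an admissible list $G$. Put $\delta_t=K(H^t)-K(H^{t-1})$. By submodularity, $\sum_{o_t\in G_{\le u}}\delta_t\le K(G_{\le u})$. Since $1/\pi=\int_\pi^\infty du/u^2$, the total spending is
$$\sum_{o_t\in G}\frac{\delta_t-g(o_t)}{\pi_{o_t}}\le\int_0^\infty K(G_{\le u})\frac{du}{u^2}-\sum_{o\in G}\frac{g(o)}{\pi_o}\le\Lambda(\gamma,s).$$

In general, use induction on the number of zero margins. Replace the last zero margin by $\eta>0$, and let $\eta\downarrow0$ along a sequence attaining the upper limit in the definition of $e$. Earlier terms of the sum do not change. Later terms converge to their original values, because $K$ is continuous in the margins. The bound passes to the limit. $\square$

The second lemma rounds the allocation by the method of conditional expectations. A randomized rounding is used for this purpose in [3].

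**Lemma 2** *For $\epsilon$-small bids, an allocation $x$ revealed online can be rounded online and deterministically to an integral allocation of value at least $(1-2\sqrt\epsilon)\,\mathrm{val}(x)$.*

**Proof:** Let $S_i$ be the spending of $i$ under $x$ so far, and let $Z_i$ be the sum of its bids on the queries tentatively assigned to it. Put $D_i=Z_i-S_i$, $\delta=\sqrt\epsilon/2$, and
$$\Psi=\sum_i\Big(D_i-\frac{D_i^2}{4\delta B_i}\Big).$$
Assign each query to an advertiser, or to nobody, so as to maximize the new value of $\Psi$.

Assigning $q$ at random with probabilities $x_{iq}$ would preserve $D_i$ in expectation. It would raise the expectation of $D_i^2$ by at most $x_{iq}b_{iq}^2\le\epsilon B_ix_{iq}b_{iq}$. So at the end, $\Psi\ge-\frac{\epsilon}{4\delta}\mathrm{val}(x)$.

From $D_i\le D_i^2/(4\delta B_i)+\delta B_i$ and $S_i\le B_i$ we get $(Z_i-B_i)^+\le D_i^2/(4\delta B_i)+\delta S_i$. Therefore
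$$\sum_i\min(Z_i,B_i)\ge(1-\delta)\mathrm{val}(x)+\Psi\ge(1-\sqrt\epsilon)\,\mathrm{val}(x).$$
Finally, drop a tentative assignment whenever the advertiser cannot afford it. Advertiser $i$ still pays at least $(1-\epsilon)\min(Z_i,B_i)$. $\square$

**Theorem 3** *For $k$ oracles that may be fractional, $\gamma\in[0,1]^{k+1}$ is achievable if and only if $\Lambda(\gamma,s)\le1$ for some $s\in\Delta$. In that case the algorithm of Figure 1 earns at least $\mathrm{MIX}_\gamma$, and for $\epsilon$-small bids its deterministic rounding earns at least $(1-2\sqrt\epsilon)\,\mathrm{MIX}_\gamma$.*

**Proof:** Suppose $\Lambda(\gamma,s)\le1$. The oracles respect budgets, so Lemma 1 applies to each list $H_i$, extended by any trial offer. In particular no budget is exceeded.

We check that the price $\beta_q$ exists. Fix $i$, and regard the shortfall as a function $N(\pi)$ of the new margin. It is continuous, convex and nondecreasing. Lemma 1 gives $N(\pi)\le\pi$ on $(0,1]$, and hence
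$$N(\pi)\le0\quad\text{for }\pi\le0.\tag{6}$$
By convexity and (6), $N(\pi)^+/\pi$ is nondecreasing on $(0,1]$. So the demand of $i$ is nonincreasing in $\beta$ and vanishes for $\beta>b_{iq}$. It is continuous except possibly at $\beta=b_{iq}$, where all intermediate values are allowed. Thus either total demand at price 0 is at most 1, or it can be made equal to 1 at some price.

Now consider revenue. By the definition of $e$ and by (6), each query satisfies $(b_{iq}-\beta_q)x_{iq}\ge B_iN(H_i,o_i)$. Also $B_ig(o_i)=\beta_q\sum_{j\ge1}s_ja^j_{iq}$. Sum over $i$ and $q$, using $\beta_q\sum_ix_{iq}=\beta_q$ and $\sum_ia^j_{iq}\le1$. For the final lists $H_i$, we get
$$\mathrm{ALG}-\sum_q\beta_q\ \ge\ \sum_iB_iK(H_i)-(1-s_0)\sum_q\beta_q.\tag{7}$$
For any mixture, the numbers $b_{iq}y^j_{iq}/B_i$ form a bundle for $H_i$. Since $\sum_{i,j}y^j_{iq}\le1$, it follows that
$$\sum_iB_iK(H_i)\ \ge\ \sum_{j=0}^k\gamma_j\,\mathrm{val}(y^j)-s_0\sum_q\beta_q.$$
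With (7), this gives $\mathrm{ALG}\ge\mathrm{MIX}_\gamma$. Lemma 2 gives the integral guarantee.

**Tight Example:** Suppose instead that $\Lambda(\gamma,s)>1$ for all $s\in\Delta$. We turn solutions of (4) into a hard input.

A *plan* consists of an admissible list with margins $0<\pi_1<\dots<\pi_T=1$ and masses $m_{tj}$, together with a bundle $z^t$ for the first $t$ offers, for each $t$. Put $\ell_t=1/\pi_t-1/\pi_{t+1}$ for $t<T$, and $\ell_T=1$. Define
$$V=\sum_t\ell_t\sum_{\tau\le t}\sum_{j=0}^k\gamma_jz^t_{\tau j},\qquad U_0=\sum_t\ell_t\sum_{\tau\le t}\sum_{j=0}^k(1-\pi_\tau)z^t_{\tau j},$$
$$U_j=\sum_t\frac{1-\pi_t}{\pi_t}\,m_{tj}\qquad(j\ge1).$$
Merging offers of equal margin does not change the objective in (4), and adding the offer $(1,0,\dots,0)$ does not decrease it. Hence
$$\Lambda(\gamma,s)=\sup_{\text{plans}}\Big(V-\sum_{j=0}^ks_jU_j\Big).\tag{8}$$

The open sets $\{s:V-\sum_js_jU_j>1\}$ cover $\Delta$, so finitely many of them do. By the minimax theorem, there are probabilities $\lambda_P$ on finitely many plans $P$ whose averages satisfy
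$$\bar V>1+U^*,\qquad\text{where }U^*=\max_{0\le j\le k}\bar U_j.\tag{9}$$
Here $U^*>0$, because a plan with $U_0=0$ has $V\le1$. By continuity we may take the margins and probabilities to be rational. Choose $n$ so that all the numbers $n\lambda_P/\pi_t$ are integers.

All budgets are 1. In each of the rounds $1,\dots,L$, and for each plan $P$, a new cohort of $n\lambda_P/\pi_1$ advertisers becomes active. A cohort is at stage $t$ in its $t$-th round. There are at most $L+T_{\max}$ rounds, where $T_{\max}$ is the length of the longest plan. Each round brings a common pool of $nU^*$ units of queries.

- An active advertiser at stage $t<T$ bids $1/(1-\pi_t)$ per unit of the pool. Oracle $j$ recommends $(1-\pi_t)m_{tj}$ units to it, spread evenly over the pool.
- After stage $t<T$, a uniformly random set of $n\lambda_P\ell_t$ active members of the cohort stops bidding forever. Thus $n\lambda_P/\pi_t$ members are active at stage $t$.
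- An advertiser that reaches stage $T$ is a *finalist*. It receives one unit of private queries, on which it bids 1 per unit. Oracle $j$ recommends the fraction $m_{Tj}$ of each of them. The finalist makes no further bids.

We cut all supplies into equal queries, as small as we please. Oracle $j$ uses at most $n\bar U_j$ units of each pool and respects budgets by admissibility, so it is feasible.

Consider the mixture in which an advertiser whose last stage is $t$ takes the bundle $z^t$. That is, in stage $\tau\le t$ its part $y^j$ takes queries worth $z^t_{\tau j}$, spread evenly. This respects budgets and the bounds $y^j\le a^j$. It uses at most $n\bar U_0$ units of each pool and at most one unit of each private supply. So on every outcome,
$$\mathrm{MIX}_\gamma\ge Ln\bar V.$$

Now take any online algorithm, even a randomized fractional one. The $Ln$ finalists pay at most $Ln$ in total. Given the past and the algorithm's coins, an advertiser active at stage $t$ fails to become a finalist with probability $1-\pi_t$. Each unit of a pool therefore yields expected revenue at most 1 from non-finalists. Hence
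$$\mathbb E[\mathrm{ALG}]\le Ln+(L+T_{\max})\,nU^*.\tag{10}$$
For large $L$, (9) shows that the ratio of (10) to $Ln\bar V$ is below 1. This ratio does not depend on the size of the queries, so $\gamma$ is not achievable. $\square$

## 5 Competitive ratios when the oracles are trusted equally

Let $\gamma_0=\gamma_w$ and $\gamma_1=\dots=\gamma_k=\gamma_a\ge\gamma_w$. By (8), $\Lambda(\gamma,\cdot)$ is convex, and it is symmetric in $s_1,\dots,s_k$. So in Theorem 3 it suffices to consider $s_1=\dots=s_k$. The next lemma then reduces the condition to a choice of $s_0$ and a supremum over at most $k$ numbers.

For a multiset $\Pi$ of numbers in $(0,1]$, define
$$f_\Pi(u)=\max\Big\{0,\ \ \gamma_w-s_0(1-u)^+,\ \ \max_{\pi\in\Pi,\ \pi\le u}\big(\gamma_a-s_0(1-\pi)\big)\Big\}.$$

**Lemma 4** *If $s_1=\dots=s_k$, then*
$$\Lambda(\gamma,s)=\sup_{|\Pi|\le k}\left[\int_0^\infty f_\Pi(u)\frac{du}{u^2}-\frac{1-s_0}{k}\sum_{\pi\in\Pi}\frac{1-\pi}{\pi}\right].\tag{11}$$

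**Proof:** Given $\Pi$, make one offer for each of its margins, with unit mass from a different oracle. Add offers with no recommended mass on increasingly fine grids in $(0,1]$. This proves "$\ge$".

For the converse we use systematic sampling. Given an admissible $H$, lay intervals of length $\sum_{j\ge1}m_{oj}$ end to end inside $[0,k)$, in increasing order of margin. Choose $\xi$ uniformly in $[0,1)$. Let $\Pi$ contain the margins found at $\xi,\xi+1,\dots,\xi+k-1$.

For any $u$ and $h$, the recommended mass with margin at most $u$ and gain above $h$ forms an interval. This interval contains a sample with probability $\min\{1,\text{its length}\}$. By (5), $K(H_{\le u})\le\mathbb E f_\Pi(u)$. Offer $o$ is sampled $\sum_{j\ge1}m_{oj}$ times in expectation, so the expected subtracted term in (11) equals the one in (4). This proves "$\le$". $\square$

**Theorem 5** *For every $k\ge1$ and $w\in(1/e,1]$, the ratios (2) are achievable, using $s_0=1$. If $k=1$ or $w=1$, no larger $\gamma_a$ is achievable with the same $\gamma_w$, even for integral oracles.*

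**Proof:** We show that (11) is at most 1 when $s_0=1$. If $k=w=1$, then $(\gamma_w,\gamma_a)=(0,1)$ and the integral is at most 1 by inspection. Exclude this case, and put
$$\rho=1-p,\qquad d=\gamma_a-\gamma_w=wp,\qquad z_0=1-\gamma_a=w\rho^k>0.$$
The definition of $p$ says that
$$(k-1)p-\ln w+d=1.\tag{12}$$

The function
$$Z(u)=z_0+f_\Pi(u)=\max\Big\{z_0,\ \min(u,1)-d,\ \max_{\pi\in\Pi,\,\pi\le u}\pi\Big\}$$
is nondecreasing. Integration by parts turns the integral in (11) into $\int dZ(u)/u$, which we call the *cost*. The function $Z$ climbs from $z_0$ by two kinds of moves:

- It *slides* where $Z=u-d$, at cost $dZ/(Z+d)$. This happens only up to height $1-d$.
- It *jumps* at most $k$ times. A jump from $z$ to $z'\le1$ occurs at $u=z'$ and costs $1-z/z'$.

*The case $k\ge2$.* Define
$$W(z)=\int_{z_0}^z\max\Big\{\frac\rho v,\frac1{v+d}\Big\}dv,\qquad \mu=\max_{v>0}\,(1-v+\rho\ln v)=p+\rho\ln\rho.$$
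A slide costs at most the increase in $W$. A jump costs at most $\mu+\rho\ln(z'/z)$, which is at most $\mu$ plus the increase in $W$. Since $\ln\rho\le-p$ and $p\le w/(k-1+w)\le w$, we have $0\le\mu\le p^2\le d$.

The two terms defining $W'$ cross at $w\rho=w-d\le1-d$. Therefore
$$W(1-d)=-(k-1)\rho\ln\rho-\ln w,\qquad W'(1-d)=1.$$
As $W$ is concave, $W(z)+1-z\le W(1-d)+d$ for all $z\ge z_0$.

If the climb ends at height at most $1-d$, its cost is at most $k\mu+W(1-d)$. Otherwise its last move is a jump from some height $z$, and its cost is at most $(k-1)\mu+W(z)+1-z$. In both cases the cost is at most
$$(k-1)\mu+W(1-d)+d=(k-1)p-\ln w+d=1.$$

*The case $k=1$.* Here $d=1+\ln w$ and $z_0=w-d$. Without a jump the cost is at most $-\ln w<1$. Otherwise let the jump go from $v-d$ to $v'-d$, where $w\le v\le1$ and $v<v'\le1+d$. The cost is at most
$$\ln\frac vw+\frac{v'-v}{v'-d}+(-\ln v')^+.\tag{13}$$
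If $v'\ge1$, the middle term is at most $1-v+d$. Then (13) is at most $1+(\ln v+1-v)\le1$.

If $v'<1$, put $\theta=d+\ln(v'/v)\in(0,1)$. Then (13) equals $1-\theta+(v'-v)/(v'-d)$. It is at most 1 exactly when
$$d\theta\le v-(1-\theta)v'=\frac vw\big(e^{d-1}-(1-\theta)e^{\theta-1}\big).$$
Since $v\ge w$, it suffices to prove $e^{d-1}-d\theta\ge(1-\theta)e^{\theta-1}$.

For $\theta\le1/e$, the left side is at least $1/e$ and the right side is at most $1/e$. For $\theta\ge1/e$, minimizing over $d$ gives
$$e^{d-1}-d\theta\ \ge\ -\theta\ln\theta\ \ge\ \frac{2\theta(1-\theta)}{1+\theta}\ \ge\ (1-\theta)e^{\theta-1}.$$
The middle step is the inequality between the logarithmic and arithmetic means. The last holds because $\ln\frac{2\theta}{1+\theta}+1-\theta$ is concave, vanishes at 1, and exceeds $0.01$ at $1/e$. Theorem 3 now gives achievability in both cases.

**Tight Example for $k=1$:** Take a plan on a fine rational grid $\sigma=\pi_1<\dots<\pi_T=1$, whose only recommended mass is $m_{T1}=1$. Let $z^t_{t0}=1$ for $t<T$, and $z^T_{T1}=1$. Then $V=\gamma_w(1/\sigma-1)+\gamma_a$ and $U_1=0$. As the grid is refined,
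$$U_0\to\int_\sigma^1(1-u)\frac{du}{u^2}=\frac1\sigma-1+\ln\sigma.$$
The input built from this plan in Section 4 has an integral oracle. By (10), achievability requires $V\le1+U_0$, and hence
$$\gamma_w+\sigma(\gamma_a-\gamma_w)\le1+\sigma\ln\sigma.$$
Letting $\sigma\to w=1-\gamma_w$ gives $\gamma_a\le1+\gamma_w+\ln(1-\gamma_w)$.

**Tight Example for $w=1$ and $k\ge2$:** Start with $n=k^{k-1}$ active advertisers with unit budgets. In each of $k-1$ rounds, divide the active advertisers into groups of $k$. Each group receives one unit of queries, on which only its members bid, at 1 per unit. The oracles recommend $k$ different members for each query, rotating so that each oracle gives each member $1/k$. Then a uniformly random member of each group leaves.

At the end, each of the $F=(k-1)^{k-1}$ finalists receives a private unit of queries. Each oracle recommends a different $1/k$ of these queries. The oracles are integral and feasible, and in hindsight all $n$ budgets can be exhausted using only recommended pairs.

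If $n_t$ advertisers are active in round $t$, each becomes a finalist with probability $F/n_t$. The argument for (10) gives
$$\mathbb E[\mathrm{ALG}]\le F+\sum_{t=1}^{k-1}\frac{n_t}k\Big(1-\frac F{n_t}\Big)=n-\frac{k-1}kF=n\Big(1-\big(1-\tfrac1k\big)^k\Big).\qquad\square$$

By (12), $w(1-p)^k<we^{-kp}=e^{-1-(1-w)p}\le1/e$. So $\gamma_a>1-1/e$ along the whole curve, and both ratios tend to $1-1/e$ as $w\downarrow1/e$.

**Example:** The following pairs $(\gamma_w,\gamma_a)$, rounded down, are achievable.

| | $w=0.5$ | $w=0.7$ | $w=1$ |
|---|---|---|---|
| $k=1$ | (0.500, 0.806) | (0.300, 0.943) | (0, 1) |
| $k=2$ | (0.581, 0.683) | (0.464, 0.729) | (0.250, 0.750) |
| $k=3$ | (0.601, 0.662) | (0.523, 0.690) | (0.370, 0.703) |

## 6 Extensions of the Framework

**Oracles that overbook.** A forecast made separately for each advertiser may promise the same query to many of them. Call $a^j$ an *overbooking* oracle if its entries lie in $[0,1]$ and it is required to satisfy only the budget constraints in (3). Mixtures must still be feasible.

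**Theorem 6** *For $k$ overbooking oracles that may be fractional, $\gamma$ is achievable if and only if $\Lambda(\gamma,(1,0,\dots,0))\le1$. For all $k\ge1$ and $w\in(1/e,1]$, the ratios (2) are achievable, and no larger $\gamma_a$ is achievable with the same $\gamma_w$.*

**Proof:** The analysis of the algorithm used $\sum_ia^j_{iq}\le1$ only to bound the rebates, which vanish when $s_0=1$.

Conversely, if the condition fails, (8) gives a plan with $V>1+U_0$, and so $U_0>0$. Build the input of Section 4 from this plan with pools of size $nU_0$. The mixture remains feasible, and for large $n$ all oracle entries are at most 1. Bound (10), with $U_0$ in place of $U^*$, shows that $\gamma$ is not achievable.

For the ratios (2), the proof of Theorem 5 verifies the condition. The case $k=w=1$ is trivial. Otherwise take $\Pi=\{w\rho^{k-1},\dots,w\rho\}\cup\{1\}$, which is $\{1\}$ when $k=1$. Then $Z$ makes $k-1$ jumps of cost $p$, slides from $w-d$ to $1-d$ at cost $-\ln w$, and jumps to 1 at cost $d$. By (12) the total is 1. Raising $\gamma_a$ strictly raises $f_\Pi$ on $[1,\infty)$ and lowers it nowhere, so it makes $\Lambda$ exceed 1. $\square$

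**An oracle that is partly right.** Mixtures also measure the worth of an oracle that is correct on a known share of the revenue.

**Proposition 7** *Fix $\sigma\in(1/e,1]$ and consider one integral oracle. Restrict to inputs on which some optimal allocation earns at least a fraction $\sigma$ of its value from recommended pairs. In the small-bid limit, the best competitive ratio on these inputs is $1+\sigma\ln\sigma$.*

**Proof:** Theorem 5 with $k=1$ and $w=\sigma$ gives the ratio $(1-\sigma)+\sigma(1+\ln\sigma)=1+\sigma\ln\sigma$.

For rational $\sigma<1$, consider the tight example for $k=1$. Its mixture exhausts all $Ln/\sigma$ budgets and earns $Ln$ from recommended pairs. By (10), the ratio of any algorithm is at most $\sigma(1+U_0)+o(1)$ as $L\to\infty$. This tends to $1+\sigma\ln\sigma$ as the grid is refined. For irrational $\sigma$, approximate from above. $\square$

## 7 Conclusion

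For small bids and fractional oracles, one single-advertiser program decides which guarantees against mixtures are achievable. If its value is at most 1 for some choice of rebates, that choice defines the algorithm. Otherwise its solutions define a hard input.

Two questions remain for $k\ge2$ oracles that do not overbook. We have no closed form for the best $s_0$ in (11), so rebates may improve on (2) when $w<1$. We also do not know whether the condition of Theorem 3 remains necessary when all oracles are integral.
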